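# Energy Bounds and Curvature Decay for Attribute Ricci Flow: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

The attribute discrete Ricci flow of Chen et al. (2025) evolves node features according to edge curvature. Its main theoretical guarantee has two parts: 1) two-sided bounds on the Dirichlet energy and 2) a curvature decay time independent of the initial data. We give short, independent proofs of both, with no auxiliary lemmas. The energy bounds follow from the triangle inequality on each edge, and they hold at every instant without any equilibrium assumption. The decay time follows from a change of variables at the first time the curvature reaches its target. Both proofs recover the published constants, and we show that the resulting decay bound is optimal. We also identify the disconnected graphs that must be excluded from the published claim of strictly positive energy.

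## 1 INTRODUCTION

Continuous-depth graph neural networks describe feature propagation by a differential equation, often a diffusion equation (Chamberlain et al., 2021). Chen et al. (2025) use a Ricci flow instead, which they call the attribute discrete Ricci flow (Attri-DRF). Two theorems support this choice. Their Theorem 2 bounds the Dirichlet energy from both sides, and their Theorem 3 shows that edge curvature falls to size $\delta$ in time $\mathcal O(\ln\delta^{-1})$. The two are announced together as the theoretical contribution, so we prove both. The separate approximation result for the EdgeNet architecture is not treated here.

The existing energy proof has several stages. It estimates the average curvature, differentiates the energy along the flow, integrates over intervals of monotonicity, and ends with a Laplacian argument. The existing decay proof shows that curvature is a monotone function of the weight, excludes one direction by contradiction, and solves a Riccati equation for a slowest trajectory. The only later treatment we know is the hypergraph version of Zhou et al. (2026). It follows the same route for the energy and refers to Chen et al. for the decay.

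Most of these steps can be removed. This paper contributes the following:

1. We derive the energy bounds from the triangle inequality alone, and determine exactly when the lower bound is positive.
2. We derive the decay time for both signs of curvature, without proving that curvature is monotone or differentiating it.
3. We show that this decay time is the best possible in terms of its parameters.

## 2 PRELIMINARIES

**Notations.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple undirected graph with at least one edge. The set $\mathcal E$ contains both orientations of each edge, whereas $\sum_{i\sim j}$ counts each edge once. Node $i$ has degree $d_i$ and feature $\boldsymbol h_i\in\mathbb R^m$, and $\boldsymbol H$ is the matrix of features. Put $a_i=(1+d_i)^{-1/2}$. Let $\widetilde{\boldsymbol A}_{ij}=a_ia_j$ if $i\sim j$ and $\widetilde{\boldsymbol A}_{ij}=0$ otherwise. We write $\operatorname{sum}(\widetilde{\boldsymbol A})$ for the sum of its entries and $\mathbb E_{t\in[t_1,t_2]}$ for a time average.

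**Dirichlet energy.** As in the proofs of Chen et al., the energy is

$$E(\boldsymbol H)=\frac12\sum_{(i,j)\in\mathcal E}\|a_i\boldsymbol h_i-a_j\boldsymbol h_j\|^2=\sum_{i\sim j}\|a_i\boldsymbol h_i-a_j\boldsymbol h_j\|^2. \tag{1}$$

Their bounds involve the two constants

$$S_\pm=\sum_{i\in\mathcal V}\frac{d_i}{1+d_i}\pm\operatorname{sum}(\widetilde{\boldsymbol A}). \tag{2}$$

**Attribute discrete Ricci flow.** Fix a small constant $\epsilon>0$. For comparison with the published bounds, any $\epsilon\le1$ will do. An Attri-DRF is a differentiable family of unit vectors $\boldsymbol h_i(t)$, $t\ge0$, such that every edge satisfies

$$w_{ij}'(t)=-\kappa_{ij}(t)\,w_{ij}(t),\qquad w_{ij}(t)=\langle\boldsymbol h_i(t),\boldsymbol h_j(t)\rangle+1+\epsilon. \tag{3}$$

Here $\kappa_{ij}$ is the edge curvature, whose definition is left arbitrary. The weights lie in $[\epsilon,2+\epsilon]$. On a given interval $[t_1,t_2]$, set $\lambda_{ij}=\max_t w_{ij}/\min_t w_{ij}\ge1$ and $\lambda_{\max}=\max_{i\sim j}\lambda_{ij}$.

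## 3 THE TWO GUARANTEES FOR ATTRI-DRF

This section describes the results informally. Appendix B gives the formal statements and complete proofs.

### 3.1 DIRICHLET ENERGY

> **Theorem 1** (Informal). *Unit features always have energy between $S_-$ and $S_+$. The lower bound is positive exactly when some connected component of $\mathcal G$ is non-regular.*

The vectors $a_i\boldsymbol h_i$ and $a_j\boldsymbol h_j$ lie on concentric spheres of radii $a_i$ and $a_j$. Their distance is therefore between $|a_i-a_j|$ and $a_i+a_j$. Squaring and summing gives exactly $S_-$ and $S_+$.

The flow plays no part in this argument. The lower bound is in fact attained when all features are equal, so it cannot by itself rule out a collapse of the features to one vector.

### 3.2 UNIFORM CURVATURE DECAY

> **Theorem 2** (Informal). *Suppose that the curvature of an edge is bi-Lipschitz in its weight along the flow. Then its absolute value falls below $\delta$ in time $\mathcal O(\ln\delta^{-1})$, whatever the initial weight and curvature.*

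Let $T$ be the first time that $|\kappa|=\delta$, and let $u$ be the distance the weight has yet to travel before time $T$. Up to that time, the Lipschitz assumption reads $|\kappa|\ge\delta+Lu$. The weight moves at speed $w|\kappa|\ge\epsilon(\delta+Lu)$ over a distance of at most $2$. Hence

$$T\le\int_0^2\frac{du}{\epsilon(\delta+Lu)}=\frac1{L\epsilon}\ln\Big(1+\frac{2L}\delta\Big). \tag{4}$$

Keeping the factor $w$, instead of replacing it by $\epsilon$, gives the optimal bound.

## 4 CONCLUSION

The energy bounds for Attri-DRF come from the normalization of the features. The decay time comes from a lower bound on the speed of one bounded weight. Neither requires an estimate of average curvature or a decomposition of time into monotone pieces.

# A RELATED WORK

## A.1 NORMALIZED DIRICHLET ENERGY

Cai & Wang (2020) use the energy (1) to study over-smoothing. Closest to our argument is the work of Bison & Sperduti (2025). They evaluate the normalized energy at nonzero constant features and observe that it is positive when some edge joins nodes of different degrees. The resulting sum of squares is the heterogeneity index of Estrada (2010), here with $1+d_i$ in place of $d_i$.

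It is also classical that replacing a function by its pointwise norm cannot increase its Dirichlet energy (see Lieb & Loss, 2001). Our observation is that this principle, together with the ordinary triangle inequality, yields the whole energy theorem for Attri-DRF.

## A.2 CURVATURE DECAY

The slowest profile $\kappa=\delta+L(w-\epsilon)$ is due to Chen et al. (2025), who also compare with the curvature at the hitting time. The first line of their Equation (67) evaluates to our bound (9), although their final formula omits a factor $\epsilon$ inside the logarithm.

Our simplification is that the needed comparison follows directly from the definition of a first hitting time. This removes their monotonicity lemma and the argument built on it. We also prove the case of negative curvature, which they leave to analogy. The two signs have different travel times, and we compare them by the symmetrization used in the classical proof of Chebyshev's integral inequality (Hardy et al., 1952).

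# B PROOF

The complete proofs are in Sections B.1 and B.2. Sections B.3 and B.4 are supplements on which they do not depend.

## B.1 PROOF OF THEOREM 1

> **Theorem B.1** (Formal version of Theorem 1). *If $\|\boldsymbol h_i\|=1$ for all $i$, then $S_-\le E(\boldsymbol H)\le S_+$. In particular, every Attri-DRF satisfies, for all $t_1<t_2$,*
>
> $$S_-\le\mathbb E_{t\in[t_1,t_2]}\big(E(\boldsymbol H(t))\big)\le S_+\le\lambda_{\max}S_+. \tag{5}$$
>
> *Moreover, $S_->0$ if and only if some connected component of $\mathcal G$ is non-regular.*

*Proof.* Node $i$ lies on $d_i$ edges, so

$$\sum_{i\sim j}(a_i\pm a_j)^2=\sum_{i\in\mathcal V}d_ia_i^2\pm2\sum_{i\sim j}a_ia_j=S_\pm. \tag{6}$$

The triangle inequality gives

$$|a_i-a_j|\le\|a_i\boldsymbol h_i-a_j\boldsymbol h_j\|\le a_i+a_j.$$

Square and sum over the edges to get $S_-\le E(\boldsymbol H)\le S_+$. Averaging in time and using $\lambda_{\max}\ge1$ gives (5). By (6), $S_-$ vanishes exactly when $d_i=d_j$ on every edge, that is, when every component is regular. $\square$

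**Comparison with the published statement.** Theorem B.7 of Chen et al., the formal version of their Theorem 2, asserts the outer bounds in (5) when all weights are monotone. It also asserts $S_->0$ for non-regular graphs. We have proved this for connected graphs, which their argument tacitly assumes, and for every other graph on which it is true. Some restriction is necessary: the disjoint union of an edge and a triangle is non-regular but has $S_-=3-3=0$.

## B.2 PROOF OF THEOREM 2

Fix an edge and drop its subscripts. Chen et al. assume that there are constants $K,L>0$ with

$$L|w(t)-w(s)|\le|\kappa(t)-\kappa(s)|\le K|w(t)-w(s)|\qquad(s,t\ge0). \tag{7}$$

The upper inequality implies that $\kappa$ is continuous, which is all we need from it.

> **Theorem B.2** (Formal version of Theorem 2). *Let $w:[0,\infty)\to[\epsilon,2+\epsilon]$ satisfy $w'=-\kappa w$, where $\kappa$ is continuous and the lower inequality in (7) holds. If $0<\delta<|\kappa(0)|$, then $T=\min\{t\ge0:|\kappa(t)|=\delta\}$ exists and*
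>
> $$T\le\tau(\delta):=\int_0^2\frac{du}{(\epsilon+u)(\delta+Lu)}. \tag{8}$$
>
> *For $\delta<L\epsilon$, this bound equals*
>
> $$\tau(\delta)=\frac1{L\epsilon-\delta}\ln\frac{\epsilon(2L+\delta)}{\delta(2+\epsilon)}. \tag{9}$$

*Proof.* Since $\ln w$ is bounded, its derivative $-\kappa$ cannot stay above $\delta$ forever, nor below $-\delta$ forever. By continuity, $T$ exists, and on $[0,T]$ the curvature has one sign and satisfies $|\kappa|\ge\delta$.

On this interval put $u(t)=|w(t)-w(T)|$. Then $u'=-w|\kappa|<0$, so $u$ decreases from some $U\le2$ to $0$. By (7),

$$|\kappa(t)|=\delta+|\kappa(t)-\kappa(T)|\ge\delta+Lu(t).$$

If $\kappa>0$, then $w=w(T)+u\ge\epsilon+u$. If $\kappa<0$, then $w=w(0)+U-u\ge\epsilon+U-u$. With $f(u)=1/(\epsilon+u)$ and $g(u)=1/(\delta+Lu)$, changing variables from $t$ to $u$ gives

$$T=\int_0^U\frac{du}{w|\kappa|}\le\max\left\{\int_0^Uf(u)g(u)\,du,\ \int_0^Uf(U-u)g(u)\,du\right\}.$$

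The first entry of the maximum minus the second equals

$$\frac12\int_0^U\big(f(u)-f(U-u)\big)\big(g(u)-g(U-u)\big)\,du,$$

which is nonnegative because $f$ and $g$ both decrease. Hence $T\le\int_0^Ufg\le\int_0^2fg$, which is (8). Integrating the identity $(L\epsilon-\delta)fg=Lg-f$ over $[0,2]$ gives (9). $\square$

**Comparison with the published statement.** For $\epsilon\le1$ and $\delta<L\epsilon$, Equation (9) gives

$$T\le\frac1{L\epsilon-\delta}\ln\frac{2L+\delta}{\delta(2+\epsilon)}.$$

This is Theorem B.8 of Chen et al., the formal version of their Theorem 3, where $\epsilon$ and $\delta$ are assumed small. Their informal statement asks for $|\kappa|$ to fall strictly below $\delta$. Applying (8) to $\delta'<\delta$ and letting $\delta'\uparrow\delta$ gives

$$\inf\{t:|\kappa(t)|<\delta\}\le\tau(\delta)=\mathcal O(\ln\delta^{-1}).$$

## B.3 OPTIMALITY OF THE DECAY TIME

**Proposition B.3.** *Fix $\epsilon,L,\delta>0$. Among Attri-DRFs with an arbitrary curvature that satisfies $|\kappa(0)|>\delta$ and (7) for some $K$, the supremum of $T$ is $\tau(\delta)$.*

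*Proof.* Take $0<\eta<\min\{1,\delta/L\}$ and define

$$F(\epsilon+x)=\begin{cases}\delta x/\eta,&0\le x\le\eta,\\ \delta+L(x-\eta),&\eta\le x\le2.\end{cases}$$

Both slopes lie in $[L,\delta/\eta]$, so $\kappa=F(w)$ satisfies (7). The solution of $w'=-F(w)w$ with $w(0)=2+\epsilon-\eta$ decreases and, by uniqueness, never reaches the equilibrium $\epsilon$. Thus $c=w-1-\epsilon$ stays in $(-1,1)$ for all $t\ge0$. The features $\boldsymbol h_1=(1,0)$ and $\boldsymbol h_2=(c,\sqrt{1-c^2})$ realize this solution as an Attri-DRF on a single edge.

The curvature starts above $\delta$ and reaches it when $w=\epsilon+\eta$. Therefore

$$T=\int_0^{2-2\eta}\frac{du}{(\epsilon+\eta+u)(\delta+Lu)}\longrightarrow\tau(\delta)\qquad\text{as }\eta\downarrow0.$$

Together with (8), this proves the claim. $\square$

## B.4 THE INTERMEDIATE ESTIMATES OF CHEN ET AL.

The original energy proof passes through two estimates for piecewise monotone weights. Both can be recovered directly. Suppose that $[t_1,t_2]$ splits into finitely many intervals on which $w_{ij}$ is monotone. Let $\zeta_{ij}$ be the length of the shortest, and put $r_{ij}=(t_2-t_1)/\zeta_{ij}\ge1$.

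**Energy.** Their Theorem B.6 places the average energy in $[B_2,B_1]$, where

$$B_1=\sum_{(i,j)\in\mathcal E}\lambda_{ij}\Big[r_{ij}a_i^2+\big((1+\epsilon)r_{ij}-\epsilon\big)a_ia_j\Big],$$

$$B_2=\sum_{(i,j)\in\mathcal E}\Big[a_i^2+\big(1+\epsilon-(2+\epsilon)r_{ij}\big)a_ia_j\Big].$$

Since $r_{ij},\lambda_{ij}\ge1$, termwise comparison gives $B_2\le S_-$ and $S_+\le B_1$. So (5) implies this theorem too.

**Average curvature.** Drop the edge subscripts. On each monotone piece, $\int|\kappa|$ equals the absolute change of $\ln w$. Each such change is at most $\ln\lambda$, their sum is at least $\ln\lambda$, and there are at most $r$ pieces. Hence

$$\frac{\ln\lambda}{t_2-t_1}\le\mathbb E_{t\in[t_1,t_2]}\big(|\kappa(t)|\big)\le\frac{\ln\lambda}{\zeta}.$$

For nonconstant $w$, the inequalities $1-\lambda^{-1}<\ln\lambda<\lambda-1$ turn this into their Lemma B.5, the formal version of their Lemma 1. For constant $w$, all three terms are zero.
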